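# Worst-Case Speedup of Federated Multi-Agent Reinforcement Learning in Planar Fading Networks: A Threshold at Path-Loss Exponent Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated reinforcement learning gives $N$ agents an $N$-fold speedup when their environments are independent. In dynamic spectrum access they share one environment and react to each other's interference. We study how much of the speedup survives for users in the plane with a minimum separation, path-loss exponent $\alpha$, independent fast Rician fading, and a fixed pattern of incumbent activity. Each user follows an arbitrary policy of its own history for $H$ slots. For $\alpha>3$, we prove that interference inflates the variance of any federated average by at most $H^{\nu+o(1)}$, where $\nu=\max\{2,1/(\alpha-3)\}$. The bound is uniform in $N$ and needs no weak-coupling condition. Consequently, one-bit uploads select the better of two policies to accuracy $\epsilon$ in $O(1+H^{\nu+o(1)}/(N\epsilon^2))$ episodes. The exponent $\nu$ is optimal, even for a centralized learner. For $2<\alpha\le3$, no polynomial bound holds, and the worst-case speedup falls to a constant already at $H=N^{o(1)}$. The lower bounds use two channels and policies that know the user's position.**

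***Index Terms*—Federated learning (FL), multi-agent reinforcement learning (MARL), dynamic spectrum access (DSA), linear speedup, information percolation.**

## I. Introduction

A shared band may serve many secondary users, each of which collects only a little experience. Federated learning (FL) [1] offers to pool this experience while the data stay on the devices. Chang, Song, Doan, and Liu [2] brought FL to dynamic spectrum access (DSA) with Fed-MADRL. In that scheme, each user runs a recurrent policy on its own throughput history, trains it locally, and uploads quantized weights for averaging. Their convergence bound does not improve with the number of users, so it leaves open what the pooling gains.

The theory of federated reinforcement learning measures this gain as *linear speedup*: $N$ agents need $N$ times fewer samples each [3]–[6]. Those results assume independently sampled environments. In DSA, one user's choice changes every other user's throughput. Recurrent policies respond to the change, and their responses cause further changes. If this feedback correlates a large part of the network, then $N$ uploads are worth little more than one.

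Networked multi-agent reinforcement learning (MARL) controls such feedback through finite interaction range [7], rapidly decaying random links [8], or weak coupling [9]. Radio interference has infinite range, decays as a small power of distance, and is strong between neighbors. Multiplying its per-slot influences gives bounds that are exponential in the horizon.

This paper makes three contributions. 1) For path-loss exponent $\alpha>3$, we prove a linear speedup whose constant is polynomial in the horizon, for all local policies in the model of Section II. To our knowledge, no such guarantee was known for users coupled through power-law interference. 2) We find the optimal degree of this polynomial, which changes form at $\alpha=7/2$. One-bit federated uploads attain it, and centralized training cannot improve it. 3) For $2<\alpha\le3$, we show that position-aware policies can remove the speedup within a subpolynomial horizon.

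The proofs build on earlier ideas. Bounding information by a percolation probability is due to Evans and Schulman [10] and Polyanskiy and Wu [11]. Quadratic forms of the underlying channel comparison appear in [12], [13]. The bound of [11] keeps or deletes a noisy node together with all its parents, which is too coarse here because every transmitter is a parent of every receiver. Our main new step is a comparison that keeps an individual link of length $r$ with probability about $r^{2-2\alpha}$. The growth exponent of the resulting process is that of long-range first-passage percolation [14], [15]. We prove the version we need, since our links are dependent. The converse adapts the hierarchical cooperation of Özgür, Lévêque, and Tse [16], in whose capacity scaling laws $\alpha=3$ is also a boundary. A related recursion is used for quantum systems in [17].

Sections II and III give the model and the problem, and Section IV gives the algorithm. Section V states the upper bounds, Section VI states the converse, and Section VII concludes. Proofs are in the appendices. Table I collects the notation.

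TABLE I: Main notation

| Notation | Definition |
|---|---|
| $N$, $M$, $H$ | Numbers of users, channels, and slots per episode |
| $r_{zn}$ | Distance between users $z$ and $n$ |
| $\alpha$ | Path-loss exponent |
| $a^n[t]$, $Y^n[t]$ | Action and SINR of user $n$ in slot $t$ |
| $X^n_t$ | History of user $n$ after slot $t$ |
| $f$ | Joint value |
| $\rho$ | Maximal correlation |
| $\chi(N,H)$ | Worst-case variance inflation |

## II. System Model

There are $N$ users, each a transmitter–receiver pair represented by a point in the plane. In slot $t$, user $n$ takes an action $a^n[t]\in\{0,1,\dots,M\}$. Action $0$ means silence and gives $Y^n[t]=0$. On channel $m\ge1$, the user observes its signal-to-interference-plus-noise ratio (SINR)

$$
Y^n[t]=\frac{g_m^{nn}\,h^{nn}[t]}{1+\sum_{z\ne n}\mathbb 1(a^z[t]=m)\,g_m^{zn}\,h^{zn}[t]}. \tag{1}
$$

Here $g_m^{zn}$ is the mean received power divided by the noise power, and $h^{zn}[t]$ is the fading power. The reward is the capped rate $\min\{1,\log_2(1+Y^n[t])\}$. The *return* $G^n\in[0,1]$ is the average reward of user $n$ over an episode of $H$ slots.

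We take the activity pattern of incumbent users as fixed, and a denied request counts as silence. If the pattern is random and independent of all other randomness, our variance bounds hold conditionally on it. They do not reduce the variance caused by a network-wide random pattern itself.

## III. MARL Problem Formulation

User $n$ has a private random seed $\omega^n$, and its history is

$$
X_t^n=(\omega^n,Y^n[1],\dots,Y^n[t]).
$$

A *policy* $\pi$ specifies each $a^n[t+1]$ as a measurable function of $X_t^n$. The function may depend on $n$ and $t$. This includes recurrent networks and any local training carried out during the episode. The joint value is $f(\pi)=\frac1N\sum_n\mathbb E[G^n]$.

A *local statistic* is a square-integrable vector $F^n$ determined by $X_H^n$. Returns, local policy gradients, and randomly quantized local models are examples. Write $\operatorname{Var}F=\mathbb E\|F-\mathbb EF\|^2$. Let $\chi(N,H)$ be the least number such that

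$$
\operatorname{Var}\Big(\frac1N\sum_nF^n\Big)\le\frac{\chi(N,H)}{N}\cdot\frac1N\sum_n\operatorname{Var}F^n \tag{2}
$$

for all policies, all local statistics, and all networks satisfying the assumptions of Section V with given parameters.

The guaranteed speedup is $N/\chi$. Independent users satisfy (2) with $\chi=1$, and the Cauchy–Schwarz inequality always gives $\chi\le N$.

We also use the maximal correlation $\rho(U,V)$, the supremum of the correlation between a function of $U$ and a function of $V$. It is symmetric, and

$$
\rho(U,V)^2=\sup\big\{\mathbb E\big[(\mathbb E[\phi\mid U])^2\big]:\ \phi=\phi(V),\ \mathbb E\phi=0,\ \mathbb E\phi^2\le1\big\}. \tag{3}
$$

## IV. Federated Training Algorithm for DSA

Training is built on the following routine, which needs no knowledge of the gains.

**Algorithm 1** One-bit federated evaluation of a policy $\pi$.

1. The server announces $\pi$.
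2. The users run $\pi$ for $k$ independent episodes.
3. After each episode, user $n$ uploads one bit, equal to $1$ with probability $G^n$.
4. The server returns the mean $\hat f(\pi)$ of the $Nk$ bits.

Step 3 is the random quantizer used in [2], with two levels. The bit is a local statistic of variance at most $1/4$. Hence

$$
\mathbb E\hat f(\pi)=f(\pi),\qquad \operatorname{Var}\hat f(\pi)\le\frac{\chi}{4Nk}. \tag{4}
$$

To choose between two policies, the server compares their estimates. To train a common parameter $\theta\in\mathbb R^d$, it runs Algorithm 1 independently at $\theta$ and at $\theta+\eta e_i$ for $i=1,\dots,d$. It then moves along the vector of difference quotients. All users shift their parameter together, so these quotients include the effect of each user on the others.

## V. Speedup Analysis

We work with three assumptions.

**Assumption 1.** *For $z\ne n$, we have $r_{zn}\ge1$ and $0\le g_m^{zn}\le g_0r_{zn}^{-\alpha}$, where $g_0>0$ and $\alpha>2$. The direct gains $g_m^{nn}>0$ are arbitrary.*

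**Assumption 2.** *The fading powers are independent across links and slots. Each is the power of a Rician variable with unit mean power and factor $K_R\in[0,\infty)$. Rayleigh fading is the case $K_R=0$.*

**Assumption 3.** *The seeds are independent of each other and of the fading.*

Positive constants $c,C$ may change from line to line. They depend only on $\alpha$, $g_0$, $K_R$, and the exponents named in a statement. Define

$$
\nu=\max\Big\{2,\frac1{\alpha-3}\Big\}\quad(\alpha>3),\qquad \nu=\infty\quad(2<\alpha\le3).
$$

**Theorem 1.** *Let Assumptions 1–3 hold with $\alpha>3$. Fix $s\in(4,2\alpha-2)$ and $\gamma>\max\{1,1/(s-4)\}$. For every policy and all $n\ne z$,*

$$
\rho(X_H^n,X_H^z)\le\Big(\frac{CH^\gamma}{r_{zn}}\Big)^{s/2}. \tag{5}
$$

*Consequently, for every $\delta>0$ and all $N,H\ge1$,*

$$
\chi(N,H)\le\min\{N,\;CH^{\nu+\delta}\}. \tag{6}
$$

*Proof.* The proof is in Appendix A. □

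**Corollary 1.** *Let Assumptions 1–3 hold with $\alpha>3$, so that $\chi=\chi(N,H)$ obeys (6).*

*(a) Given two policies, comparison by Algorithm 1 with $k=\lceil8\chi/(N\epsilon^2)\rceil$ selects one within $\epsilon$ of the better value, with probability at least $3/4$.*

*(b) Suppose that the joint value $f(\theta)$ has an $L$-Lipschitz gradient on $\mathbb R^d$. Run the ascent of Section IV with step $1/L$, shift $\eta=\epsilon/(L\sqrt d)$, and $k=\lceil2d^2L^2\chi/(N\epsilon^4)\rceil$. After $K=\lceil4L/\epsilon^2\rceil$ iterations,*

$$
\min_{j<K}\mathbb E\|\nabla f(\theta_j)\|^2\le\epsilon^2.
$$

*Proof.* The proof is in Appendix B. □

**Remark 1.** *Theorem 1 applies to Fed-MADRL itself. Condition on the past at the start of a round with $\tau$ local updates of $T$ slots each. Every quantized upload is then a local statistic with $H=\tau T$. For $\alpha>3$, the conditional variance of the server's average is therefore at most $C(\tau T)^{\nu+\delta}/N$ times the mean conditional variance of one upload. This concerns noise only. It does not assert that local gradients are unbiased for the joint value.*

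## VI. Performance Limits

A *centralized learner* chooses all actions adaptively and sees all observations. It uses a fixed number of $H$-slot episodes and then selects one of two given policies.

**Theorem 2.** *Let $\alpha>2$, $M\ge2$, and $0<\nu'<\nu$. There are $c,\epsilon_0>0$ such that the following holds for all sufficiently large $N$ and $H$ and all $0<\epsilon\le\epsilon_0$. There exist two networks satisfying Assumptions 1–3 and two policies such that any centralized learner that selects an $\epsilon$-optimal member of the pair with probability at least $3/4$ in both networks needs at least*

$$
c\,\frac{\min\{N,H^{\nu'}\}}{N\epsilon^2} \tag{7}
$$

*episodes. Under each policy, all users run one rule that takes their own position as an input. Moreover,*

$$
\chi(N,H)\ge c\min\{N,H^{\nu'}\}. \tag{8}
$$

*If $\alpha<3$ and $H\ge\exp(C(\log\log N)^2)$, the minimum in (7) and (8) can be replaced by $N$.*

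*Proof.* The proof is in Appendix C. □

Table II combines the two theorems.

TABLE II: Worst-case behavior over networks and policies ($M\ge2$)

| Path loss | $\sup_N\chi(N,H)$ | Horizon at which the speedup becomes constant |
|---|---|---|
| $\alpha\ge7/2$ | $H^{2+o(1)}$ | $N^{1/2+o(1)}$ |
| $3<\alpha<7/2$ | $H^{1/(\alpha-3)+o(1)}$ | $N^{\alpha-3+o(1)}$ |
| $\alpha=3$ | superpolynomial | $N^{o(1)}$ |
| $2<\alpha<3$ | superpolynomial | at most $\exp(C(\log\log N)^2)$ |

**Remark 2.** *The simulations in [2] use $\alpha=2.27$, which lies in the last row. Theorem 2 does not contradict those eight-user experiments. It is asymptotic, and its policies are designed to spread information. It shows that for $\alpha\le3$, a linear speedup with polynomial dependence on the horizon requires further restrictions on the policies or the networks.*

## VII. Conclusion

In planar networks with independent fast Rician fading, federated averaging has a worst-case linear speedup with a constant polynomial in the horizon exactly when $\alpha>3$. The optimal degree is $\max\{2,1/(\alpha-3)\}$, and one-bit uploads attain it. We have not determined the precise growth of $\chi$ for $\alpha\le3$, or whether the converse holds for users who do not know their positions.

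## Appendix A
## Proof of Theorem 1

### A. Two preliminary bounds

By Assumption 1, at most $(2r+1)^2$ users lie within distance $r$ of any user. Thus, for each $b>2$ and all $r\ge1$,

$$
\sum_{z:\,r_{zn}\ge r}r_{zn}^{-b}\le C_b\,r^{2-b}. \tag{9}
$$

The fading density is

$$
p(y)=(K_R+1)e^{-K_R-(K_R+1)y}\sum_{j\ge0}\frac{(K_R(K_R+1)y)^j}{(j!)^2},\qquad y\ge0.
$$

It is positive, continuous, and bounded, and all its moments are finite. Let $w_x(y)=(1+x)p((1+x)y)$ be the density of $h/(1+x)$, and put

$$
W(y)=\sup_{0\le x\le1/2}\max\{|\partial_xw_x(y)|,|\partial_x^2w_x(y)|\}.
$$

The series in $p$ is at least $1$. The series and its first two derivatives are at most $Ce^{C\sqrt y}$. Hence $W(y)\le C(1+y)^2e^{-(K_R+1)y+C\sqrt y}$, while $w_x(y)\ge ce^{-3(K_R+1)y/2}$ for $0\le x\le1/2$. Therefore

$$
\Lambda:=\int_0^\infty\frac{W(y)^2}{\inf_{0\le x\le1/2}w_x(y)}\,dy<\infty. \tag{10}
$$

### B. Replacing an SINR by a few actions

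Fix a user $n$ and a slot. Let $a$ be the action profile, $a^T$ its restriction to a set $T$ of users, and $Y$ the SINR of user $n$.

**Lemma 1.** *There is a law $P_n$ on sets of users, depending only on the positions and the fixed parameters, with $P_n(z\in T)\le Cr_{zn}^{-s}$ for $z\ne n$ and the following property. Let $\xi$ be a random element that determines $a^n$, and let $\phi$ be a square-integrable real variable. If the fading at receiver $n$ in this slot is independent of $(a,\xi,\phi)$, then*

$$
\mathbb E\big[(\mathbb E[\phi\mid\xi,Y])^2\big]\le\sum_TP_n(T)\,\mathbb E\big[(\mathbb E[\phi\mid\xi,a^T])^2\big]. \tag{11}
$$

*Proof.* Put $\zeta=(2\alpha-2-s)/3>0$, and note that $\alpha-\zeta>2$. For $z\ne n$, define

$$
\mu_z=g_0r_{zn}^{\zeta-\alpha},\qquad u_z=r_{zn}^{-2-\zeta},\qquad q_z=\mu_z^2/u_z=g_0^2r_{zn}^{-s}.
$$

By (9), there is a constant $r_0$ such that the sums over $r_{zn}>r_0$ satisfy

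$$
\sum\mu_z\le\tfrac12,\qquad\sum q_z\le\tfrac12,\qquad\sum u_z\le\min\{1,1/(2\Lambda)\}. \tag{12}
$$

*Construction of $P_n$.* Draw the cross fading $(h^{zn})_{z\ne n}$. Let $T_0$ consist of the users $z\ne n$ with $r_{zn}\le r_0$ or $h^{zn}>r_{zn}^{\zeta}$. Number the remaining users other than $n$ as $1,2,\dots$ by increasing distance from $n$, and set $\mu_0=u_0=q_0=1$.

For $0\le i<k$, let $T_{ik}=\{1,\dots,i\}\cup\{k\}$. Take $T=T_0\cup T_{ik}$ with probability $q_iq_k$, and $T=T_0$ otherwise. By (12), the probabilities $q_iq_k$ sum to at most one.

Markov's inequality for a high moment of the fading gives $\Pr(z\in T_0)\le Cr_{zn}^{-s}$. Given the fading, a user with number $j$ and distance $r$ belongs to $T$ with probability at most

$$
2q_j+\Big(\sum_{i\ge j}q_i\Big)^2\le Cr^{-s}+Cr^{4-2s}\le Cr^{-s},
$$

where we used (9) and $s>4$. This proves the marginal bound.

*Proof of (11).* The left side can only increase if we also condition on the cross fading and on $a^{T_0}$. Fix their values and the value of $\xi$, and write $\mathbb E_*$ and $\operatorname{Var}_*$ for conditional moments. It suffices to show

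$$
\operatorname{Var}_*\big(\mathbb E_*[\phi\mid Y]\big)\le\sum_{0\le i<k}q_iq_kv_{ik},\qquad v_{ik}:=\operatorname{Var}_*\big(\mathbb E_*[\phi\mid a^{T_{ik}}]\big). \tag{13}
$$

Indeed, adding $(\mathbb E_*\phi)^2$ and averaging gives (11), because the cross fading is independent of $(a,\xi,\phi)$.

If user $n$ is silent, (13) is trivial. Otherwise, let $I_0$ be the interference from $T_0$, which is now fixed. Let $x_k$ be the interference from user $k$ divided by $1+I_0$. It is a function of $a^k$ and lies in $[0,\mu_k]$.

Put $\sigma_i=x_1+\dots+x_i$, with $\sigma_0=0$, and $x=\sum_kx_k\le1/2$. A fixed multiple of $Y$ equals $h^{nn}/(1+x)$, whose conditional density given $(a,\phi)$ is $w_x$. With $\tilde\phi=\phi-\mathbb E_*\phi$, Bayes' rule gives

$$
\operatorname{Var}_*\big(\mathbb E_*[\phi\mid Y]\big)=\int_0^\infty\frac{(\mathbb E_*[\tilde\phi\,w_x(y)])^2}{\mathbb E_*[w_x(y)]}\,dy. \tag{14}
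$$

Define $D_{0k}=w_{x_k}-w_0$ and, for $1\le i<k$,

$$
D_{ik}=w_{\sigma_i+x_k}-w_{\sigma_i}-w_{\sigma_{i-1}+x_k}+w_{\sigma_{i-1}}.
$$

Summing over $0\le i<k$ gives $w_{\sigma_k}-w_{\sigma_{k-1}}$. Hence $w_x=w_0+\sum_{0\le i<k}D_{ik}$.

Each $D_{ik}(y)$ depends only on $a^{T_{ik}}$, and $|D_{ik}(y)|\le\mu_i\mu_kW(y)$ by the mean value theorem. The term $w_0$ is not random. It follows that

$$
|\mathbb E_*[\tilde\phi\,w_x(y)]|\le W(y)\sum_{0\le i<k}\mu_i\mu_k\sqrt{v_{ik}}.
$$

By (10), the Cauchy–Schwarz inequality, and $\mu_i^2=u_iq_i$, the integral (14) is at most

$$
\Lambda\Big(\sum_{0\le i<k}u_iu_k\Big)\Big(\sum_{0\le i<k}q_iq_kv_{ik}\Big).
$$

The product of the first two factors is at most one by (12). This proves (13). □

### C. From correlation to paths

For a set $A$ of users, one *growth step* replaces $A$ by $A\cup\bigcup_{n\in A}T_n$, where the sets $T_n\sim P_n$ are fresh and independent. Grow $A$ and $B$ independently for $t$ steps each. Let $Q_t(A,B)$ be the probability that the resulting sets intersect. Write $X_t^A=(X_t^n)_{n\in A}$.

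**Lemma 2.** *For all $A$, $B$, and $t$, we have $\rho(X_t^A,X_t^B)^2\le Q_t(A,B)$.*

*Proof.* If $A$ and $B$ intersect, the right side is one. Suppose they are disjoint. At $t=0$, the left side is zero by Assumption 3. We proceed by induction on $t$.

The collection $X_t^A$ consists of $X_{t-1}^A$ and the observations $Y^n[t]$ for $n\in A$. We remove these observations one at a time.

To remove $Y^n[t]$, let $\xi$ be the rest of the current collection, and let $\phi$ be a function of $X_t^B$. Since $n\notin B$, the slot-$t$ fading at receiver $n$ is independent of $(a[t],\xi,\phi)$. Also, $X_{t-1}^T$ determines $a^T[t]$. Lemma 1 and (3) give

$$
\rho\big((\xi,Y^n[t]),X_t^B\big)^2\le\sum_TP_n(T)\,\rho\big((\xi,X_{t-1}^T),X_t^B\big)^2.
$$

After treating every $n\in A$, use the symmetry of $\rho$ and treat every $n\in B$ in the same way. We obtain

$$
\rho(X_t^A,X_t^B)^2\le\mathbb E\,\rho(X_{t-1}^{A'},X_{t-1}^{B'})^2,
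$$

where $A'$ and $B'$ result from independent growth steps. By induction, the right side is at most $\mathbb E\,Q_{t-1}(A',B')=Q_t(A,B)$. □

View a growth step as a *layer* of directed edges, from each user $n$ to every member of $T_n\cup\{n\}$. Take the $H$ layers used for $\{n\}$. Follow them by the $H$ layers used for $\{z\}$, with both their order and their edges reversed. Then $Q_H(\{n\},\{z\})$ is the probability of a path from $n$ to $z$ that uses one edge from each of these $2H$ independent layers.

**Lemma 3.** *Let $s>4$ and $\gamma>\max\{1,1/(s-4)\}$. Consider independent layers in which each edge $(n,z)$ with $n\ne z$ is present with probability at most $Cr_{zn}^{-s}$. Edges within a layer may be dependent. Then a path from $n$ to $z$ through $t\ge1$ layers exists with probability at most $(C't^\gamma/r_{zn})^s$, where $C'$ depends only on $C$, $s$, and $\gamma$.*

*Proof.* Tile the plane by squares of side $\ell$, indexed by $\mathbb Z^2$ with the sup norm. For a constant $\eta\in(0,1]$ to be chosen, let $\mathsf P(t,\ell)$ be the following statement:

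> For any $t$ consecutive layers and any squares with $|b-b'|\ge2$, some user in $b$ is joined to some user in $b'$ with probability at most $\eta|b-b'|^{-s}$.

Choose an integer $m$ so large that $\lambda=\lfloor m^\gamma\rfloor$ satisfies

$$
\lambda\ge4m,\qquad 2^{4+2s}\,m\,\lambda^{4-s}\le\tfrac12.
$$

This is possible because $\gamma>1$ and $\gamma(s-4)>1$. We claim that $\mathsf P(t,\ell)$ implies $\mathsf P(mt,\lambda\ell)$ if $\eta$ is small.

Take two large squares at distance $D\ge2$. A path between them visits small squares $b_0,\dots,b_m$ at times $0,t,\dots,mt$, with $|b_m-b_0|\ge\lambda D/2$. Call step $j$ *long* if $|b_j-b_{j-1}|\ge2$. At least one step is long, since $m<\lambda D/2$.

If exactly one step is long, it starts within distance $m$ of the first large square and ends within distance $m$ of the second. Its length is at least $\lambda D/4$. There are at most $m(2\lambda)^4$ choices for its index and endpoints. This case has probability at most

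$$
m(2\lambda)^4\,\eta\,(\lambda D/4)^{-s}\le\tfrac12\eta D^{-s}.
$$

For paths with at least two long steps, let $J(b)=\max\{1,|b|\}^{-s}$. Since $s>2$, convolution on $\mathbb Z^2$ satisfies $J*J\le CJ$. Different steps use independent layers. A union bound over $b_0,\dots,b_m$ therefore bounds this case by

$$
\eta^2\lambda^4C^m(\lambda D/2)^{-s}.
$$

Choose $\eta$, depending only on $m$, $\lambda$, and $s$, so that this is at most $\frac12\eta D^{-s}$. The claim follows.

For one layer and $\ell_0\ge1$, a union bound over pairs of users gives probability at most $C\ell_0^{4-s}|b-b'|^{-s}$. Thus $\mathsf P(1,\ell_0)$ holds for a large constant $\ell_0$, and $\mathsf P(m^j,\ell_0\lambda^j)$ holds for every $j$.

Given $t$, take the least $j$ with $m^j\ge t$, and append layers consisting of all loops and no other edges. Then $\ell=\ell_0\lambda^j\le\ell_0(mt)^\gamma$. Users in squares at distance $D$ satisfy $r_{zn}\le3\ell\max\{1,D\}$. The path probability is thus at most $(3\ell/r_{zn})^s$. □

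### D. Completion of the proof

Lemmas 2 and 3 give (5). Write $\rho_{nz}=\rho(X_H^n,X_H^z)\le1$. Since $s/2>2$, (5) and (9) imply $\sum_z\rho_{nz}\le CH^{2\gamma}$.

Apply the definition of $\rho$ to each coordinate of the local statistics, and then the Cauchy–Schwarz inequality. This gives

$$
\operatorname{Var}\sum_nF^n\le\sum_{n,z}\rho_{nz}\sqrt{\operatorname{Var}F^n\operatorname{Var}F^z}\le CH^{2\gamma}\sum_n\operatorname{Var}F^n.
$$

Taking $s$ close to $2\alpha-2$ allows $2\gamma\le\nu+\delta$, which proves (6). □

## Appendix B
## Proof of Corollary 1

(a) By (4) and Chebyshev's inequality, each estimate errs by more than $\epsilon/2$ with probability at most $1/8$. If neither does, the selected policy is within $\epsilon$ of the better value.

(b) Let $e_j$ be the error of the gradient estimate at $\theta_j$. Conditionally on $\theta_j$, each coordinate has bias at most $L\eta/2$ and variance at most $\chi/(2Nk\eta^2)$. The stated parameters give $\mathbb E\|e_j\|^2\le\epsilon^2/2$. Smoothness gives

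$$
f(\theta_{j+1})\ge f(\theta_j)+\frac{\|\nabla f(\theta_j)\|^2-\|e_j\|^2}{2L}.
$$

Sum over $j<K$ and use $0\le f\le1$. The average of $\mathbb E\|\nabla f(\theta_j)\|^2$ is at most $2L/K+\epsilon^2/2\le\epsilon^2$. □

## Appendix C
## Proof of Theorem 2

A *block* consists of $R^2$ users at the points of $\{0,\dots,R-1\}^2$, where $R$ is a large power of two. Its cross gains equal $g_0r_{zn}^{-\alpha}$. All direct gains equal one, except that the *leader* at $(0,0)$ has direct gain $S\in[1/2,2]$ on channel 2.

### A. Spreading one bit

**Lemma 4.** *Fix $\vartheta\in(0,1)$ with $\vartheta\le\alpha/3$. There is a policy that conveys a bit from the leader to the whole block in*

$$
t(R)\le\min\Big\{CR\log R,\ R^{2\alpha-6\vartheta}e^{C(\log\log R)^2}\Big\}
$$

*slots. Its failure probability tends to zero as $R\to\infty$, uniformly in $S$.*

*Proof.* Only observations on channel 1 are used, so $S$ plays no role.

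*The signaling step.* Let $1\le\ell\le r$, and tile the lattice by squares of $2r\times2r$ users. In each tile, select at most one pair of disjoint $\ell\times\ell$ squares, a *sender* and a *receiver*. Suppose the members of a sender hold a common bit.

Color the tiles periodically with $\kappa^2$ colors, where $\kappa\ge2$, and give each color $k$ slots. During its slots, all members of its receivers use channel 1. The members of its senders use channel 1 if their bit is one. Everyone else uses channel 2. Each receiver member counts the slots in which its SINR exceeds one.

Let $p_n^0$ be the probability of this event for member $n$ when no sender uses channel 1. The function $\psi(I)=\Pr(h>1+I)$ is decreasing and Lipschitz. The senders in other tiles contribute mean interference at most $C\ell^2(\kappa r)^{-\alpha}$, because $\alpha>2$. So if the bit is zero, the probability is at least

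$$
p_n^0-C\kappa^{-\alpha}\ell^2r^{-\alpha}.
$$

Now let the bit be one. The interference $I$ from receivers has mean at most a constant $C_0$, so $I\le2C_0$ with probability at least $1/2$. The paired sender adds independent interference $I'\ge g_0\ell^2(3r)^{-\alpha}\bar h$, where $\bar h$ is an average of $\ell^2$ fading powers.

On the event $I\le2C_0$, positivity of the density gives $\psi(I)-\psi(I+I')\ge c\min\{I',1\}$. By concavity, $\mathbb E\min\{\bar h,1\}\ge\mathbb E\min\{h,1\}$. Also $\ell^2r^{-\alpha}\le1$, and other senders can only lower the probability. It is therefore at most

$$
p_n^0-c_0\ell^2r^{-\alpha},
$$

where $c_0>0$ does not depend on $\kappa$.

Fix $\kappa$ so that $C\kappa^{-\alpha}\le c_0/2$. Compare the receiver's total count with the threshold $k\sum_np_n^0-\frac34c_0k\ell^4r^{-\alpha}$. Given the past, this count is a sum of $k\ell^2$ independent indicators. By Hoeffding's inequality, it falls on the wrong side with probability at most $\exp(-c_0^2k\ell^6r^{-2\alpha}/8)$. Choosing

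$$
k=\lceil Cr^{2\alpha}\ell^{-6}\log R\rceil \tag{15}
$$

makes this probability at most $R^{-2\alpha-3}$.

*Relaying between neighbors.* Take $r=\ell=1$ and use the four translates of the tiling. Every user can then pass a bit to its lattice neighbors in $O(\log R)$ slots. Flooding the block takes $O(R\log R)$ slots.

*Hierarchical relaying.* Divide the block into dyadic cells, and call the lower left user of a cell its *head*. We define three routines, each run in all cells simultaneously.

- $\mathrm{Link}(r)$ sends one bit from the head of a prescribed quarter of each $2r$-cell to the head of another prescribed quarter.
- $\mathrm{Spread}(\ell)$ sends a bit from the head of each $\ell$-cell to all its members. It descends the quadtree, calling $\mathrm{Link}(r')$ three times for each $r'=\ell/2,\dots,1$.
- $\mathrm{Sum}(\ell)$ gives the head of each $\ell$-cell the sum of $O(\log R)$-bit integers held by its members. It ascends the quadtree, calling each $\mathrm{Link}(r')$ with $r'<\ell$ a total of $O(\log R)$ times.

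To implement $\mathrm{Link}(r)$, let $\ell$ be the least power of two with $\ell\ge r^\vartheta$. Then $\ell\le r$. Run $\mathrm{Spread}(\ell)$, then the signaling step between the $\ell$-cells of the two heads, and then $\mathrm{Sum}(\ell)$ on the counts. The receiving head applies the threshold. By (15), the counts and their sums have $O(\log R)$ bits.

Every recursive call has $r'\le\ell/2<r^\vartheta$, and $r=1$ needs no such call. The duration $t_L(r)$ of $\mathrm{Link}(r)$ thus satisfies

$$
t_L(r)\le CR^{2\alpha-6\vartheta}\log R+C(\log R)^2\max_{r'<r^\vartheta}t_L(r').
$$

The recursion has depth $O(\log\log R)$. Hence $\mathrm{Spread}(R)$ takes at most $R^{2\alpha-6\vartheta}e^{C(\log\log R)^2}$ slots.

For large $R$, either scheme lasts at most $R^{2\alpha}$ slots and forms at most $R^{2\alpha+2}$ receiver totals. If none falls on the wrong side, every routine is correct by induction. A union bound gives failure probability at most $1/R$. □

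### B. The two networks and the two policies

Let $R$ be the largest power of two with $R^2\le\min\{N,H^{\nu'}\}$. Lemma 4 gives $t(R)=o(H)$ in every case:

- For $\alpha\ge7/2$, use relaying between neighbors.
- For $3\le\alpha<7/2$, take $\vartheta$ so close to one that $(\alpha-3\vartheta)\nu'<1$.
- For $\alpha<3$, take $\vartheta=\alpha/3$.

In the last case, if $H\ge\exp(C(\log\log N)^2)$ with $C$ large, we still have $t(R)=o(H)$ when $R$ is the largest power of two with $R^2\le N$. That choice gives the final assertion of the theorem.

The network consists of $\lfloor N/R^2\rfloor$ blocks with the same $S$ and with zero cross gains between blocks. They contain at least half of the users. The remaining users are isolated and stay on channel 1.

Policy $\pi_1$ has three phases in each block.

1. For $\lfloor H/3\rfloor$ slots, the leader alone uses channel 2 and the others use channel 1. The leader sets its bit to one if its SINR exceeds one in more than $\lfloor H/3\rfloor\Pr(h>1)$ slots.
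2. The bit is spread by Lemma 4.
3. In the remaining slots, users holding zero use channel 1. Users holding one choose channel 1 or 2 in a checkerboard pattern.

Policy $\pi_2$ is the same, except that the leader replaces its bit by a private coin of mean $\bar b$, chosen below.

Let $v_0$ and $v_1$ be the expected rewards on the infinite lattice under the single-channel pattern and the checkerboard. The checkerboard removes a nonempty set of interferers, so $v_1>v_0$. As $R\to\infty$, the block averages converge to these values by dominated convergence.

Phase 3 lasts at least $H/2$ slots, and phase 2 lasts $o(H)$ slots. Spreading a one rather than a zero therefore increases the block's expected average return by some $\Delta(S)\ge c_1$, where $c_1>0$ is a constant.

Let $b(S)$ be the probability that phase 1 produces a one, and let $\varphi\ge1/2$ be the fraction of users in blocks. The two policies have the same expected rewards in phase 1, so

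$$
f_S(\pi_1)-f_S(\pi_2)=\varphi\,\big(b(S)-\bar b\big)\,\Delta(S). \tag{16}
$$

The function $S\mapsto\Pr(Sh>1)$ has positive derivative at one. By Hoeffding's inequality, there is a constant $A$ such that, for large $H$,

$$
b(1+A/\sqrt H)-b(1-A/\sqrt H)\ge\tfrac12.
$$

Cut this interval into $m=\lfloor c_1/(9\epsilon)\rfloor$ equal pieces, taking $\epsilon_0\le c_1/9$. Some piece $[S,S']$ has $b(S')-b(S)\ge1/(2m)$, and its length is at most $C\epsilon/\sqrt H$. These two values define our two networks.

Set $\bar b=(b(S)+b(S'))/2$. By (16), $\pi_2$ is better under $S$ and $\pi_1$ is better under $S'$. In both cases the gap is at least $c_1/(8m)>\epsilon$.

### C. The information bound

A successful learner distinguishes the two networks with error at most $1/4$ in each. By Pinsker's inequality, the relative entropy between the two laws of its observations is at least $1/2$.

Given the past and the actions, the networks differ only in the observations of leaders who use channel 2. Revealing the cross fading can only increase the relative entropy. Each such observation then contributes at most the divergence between the laws of $Sh$ and $S'h$. Relative entropy is at most chi-square divergence, so (10) bounds this contribution by

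$$
\Lambda(S'/S-1)^2\le C\epsilon^2/H.
$$

There are at most $N/R^2$ leaders. For $k$ episodes, the chain rule gives

$$
\frac12\le kH\cdot\frac N{R^2}\cdot\frac{C\epsilon^2}{H}.
$$

Hence $k\ge cR^2/(N\epsilon^2)$, which proves (7).

Finally, the argument for Corollary 1(a) uses only (4), so it is valid for every $\alpha>2$. It gives a successful learner with $2\lceil8\chi/(N\epsilon^2)\rceil$ episodes. Comparing this with the lower bound and letting $\epsilon\to0$ yields $\chi\ge cR^2$, which proves (8). □

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] H.-H. Chang, Y. Song, T. T. Doan, and L. Liu, "Federated multi-agent deep reinforcement learning (Fed-MADRL) for dynamic spectrum access," *IEEE Trans. Wireless Commun.*, 2023.

[3] S. Khodadadian, P. Sharma, G. Joshi, and S. T. Maguluri, "Federated reinforcement learning: Linear speedup under Markovian sampling," in *Proc. ICML*, 2022.

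[4] J. Woo, G. Joshi, and Y. Chi, "The blessing of heterogeneity in federated Q-learning: Linear speedup and beyond," in *Proc. ICML*, 2023.

[5] S. Salgia and Y. Chi, "The sample-communication complexity trade-off in federated Q-learning," in *Proc. NeurIPS*, 2024.

[6] Y. Jiao, J. Woo, G. Li, G. Joshi, and Y. Chi, "Sample complexity of average-reward Q-learning: From single-agent to federated reinforcement learning," arXiv:2601.13642, 2026.

[7] G. Qu, A. Wierman, and N. Li, "Scalable reinforcement learning for multiagent networked systems," *Operations Research*, 2022.

[8] Y. Lin, G. Qu, L. Huang, and A. Wierman, "Multi-agent reinforcement learning in stochastic networked systems," in *Proc. NeurIPS*, 2021.

[9] Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, and A. Wierman, "Global convergence of localized policy iteration in networked multi-agent reinforcement learning," *Proc. ACM Meas. Anal. Comput. Syst.*, 2023.

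[10] W. S. Evans and L. J. Schulman, "Signal propagation and noisy circuits," *IEEE Trans. Inf. Theory*, 1999.

[11] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*. Springer, 2017.

[12] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, 2018.

[13] E. Abbe and E. Boix-Adserà, "An information-percolation bound for spin synchronization on general graphs," *Ann. Appl. Probab.*, 2020.

[14] S. Chatterjee and P. S. Dey, "Multiple phase transitions in long-range first-passage percolation on square lattices," *Commun. Pure Appl. Math.*, 2016.

[15] O. Hallatschek and D. S. Fisher, "Acceleration of evolutionary spread by long-range dispersal," *Proc. Natl. Acad. Sci. USA*, 2014.

[16] A. Özgür, O. Lévêque, and D. N. C. Tse, "Hierarchical cooperation achieves optimal capacity scaling in ad hoc networks," *IEEE Trans. Inf. Theory*, 2007.

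[17] M. C. Tran, A. Y. Guo, A. Deshpande, A. Lucas, and A. V. Gorshkov, "Optimal state transfer and entanglement generation in power-law interacting systems," *Phys. Rev. X*, 2021.
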